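# Margins Characterize Dimension-Independent Differentially Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bassily, Mohri and Suresh showed that a large margin suffices for differentially private (DP) learning with dimension-independent guarantees. We prove a converse for every algorithm and every distribution of unit vectors, observed in an unknown coordinate system with isotropic noise of constant total length. If an $(\varepsilon,\delta)$-DP algorithm attains some error from $m$ examples, then nearly the same error is attained with margin $\Omega(1/(\varepsilon m))$ by a 1-Lipschitz function of a linear map of unit trace norm. In the other direction, in high dimension, such a hypothesis with margin $\rho$, known up to rotation, can be learned with pure DP from $O(1/(\varepsilon\rho^2))$ examples. Both exponents are optimal, and the characterization extends to arbitrary families of distributions. Without privacy no such converse holds. We also show that, in this setting and for any bounded loss, approximate DP can be replaced by pure DP at a quadratic cost in the sample size, which is again optimal. Finally, private Gaussian-kernel classification is universal: with a larger but dimension-independent sample, it attains twice the error of any private algorithm.

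## 1 Introduction

Differential privacy is expensive in high dimension. Constrained convex learning requires a sample that grows with the dimension $d$ [BST14], and even thresholds on a line cannot be privately PAC learned [ALMM19].

Margins offer a way around these obstacles. Nguyen, Ullman and Zakynthinou [NUZ20] learned large-margin halfspaces privately at a cost independent of $d$. Bassily, Mohri and Suresh [BMS22] asked, more broadly, when dimension-independent private learning is possible. They gave confidence-margin guarantees for linear classifiers, kernel classifiers and neural networks, with no separability assumption.

These are sufficient conditions. Could a different algorithm learn privately, at a cost independent of $d$, on distributions that have no margin? Non-private algorithms can: there are distributions with arbitrarily small margin that are learned from one example (Proposition 4.3). We show that private algorithms cannot.

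To make the question precise, we ask that a guarantee survive two changes to the data. The first is a rotation of the coordinates. The second is the addition of isotropic Gaussian noise whose total length is a fixed fraction of the length of the input. In high dimension, the linear and neural-network guarantees of [BMS22] survive both. A converse is false if either requirement is dropped (Section 2).

**Main contributions.** The relevant hypotheses have the form $x\mapsto g(Wx)$, where $g$ is 1-Lipschitz and $W$ has trace norm at most one. Let $\rho$ be the largest margin at which such a hypothesis has small margin loss on a given distribution. Let $m_{\rm approx}$ and $m_{\rm pure}$ be the sample sizes needed to learn that distribution under approximate and pure DP. For $\varepsilon\le1$, large $d$, and fixed accuracy and noise level, our main result reads
$$
\frac{1}{\varepsilon\rho}\;\lesssim\; m_{\rm approx}\;\le\; m_{\rm pure}\;\lesssim\;\frac{1}{\varepsilon\rho^{2}}. \tag{1}
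$$
Each end of this range is attained by $m_{\rm approx}$ for some distribution, up to a factor $\sqrt{\log(1/\delta)}$.

In Section 3, we prove a representer theorem. The mean prediction of any private algorithm is a 1-Lipschitz function of a linear map of trace norm $O(\varepsilon m)$. This gives the left side of (1). In Section 4, we prove the right side and state the characterization for arbitrary families of distributions (Theorem 4.2). In Section 5, we convert approximate DP algorithms into pure DP algorithms, for any bounded loss and without changing the form of the output. In Section 6, we prove that the kernel algorithm of [BMS22] is universal.

Three features of the converse deserve emphasis: (i) it applies to each distribution, even if the learner knows that distribution up to rotation; (ii) the learner may be improper and computationally unbounded; (iii) $\delta$ may be of order $\varepsilon^2/m$, however large $d$ is.

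The analysis rests on an exact formula for the gradient of the mean prediction. The formula involves only what the output reveals about the noise in the individual training points, which privacy forces to be small.

### 1.1 Related work

**Prior work on dimension-independent guarantees.** Besides [NUZ20, BMS22], Wang, Zhu and Wang [WZW25] adapt efficiently to large-margin subsets of the sample. Li et al. [LLH+22] give sufficient conditions in terms of the decay of gradients across subspaces. These works analyze particular algorithms and do not show that their conditions are necessary.

**Prior work on characterizations.** For distribution-free learning of binary classes, approximate DP learnability is equivalent to finite Littlestone dimension [ALMM19, BLM20]; see [MY26] for recent quantitative bounds. Pure DP is characterized by the representation dimension [BNS13a, FX14]. Closest in spirit to our result, Daniely and Feldman [DF19] showed that small margin complexity is necessary for distribution-free learning with *non-interactive local* privacy. Our converse concerns the central model and individual distributions.

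**Prior work on high-dimensional lower bounds.** Correlating the output with individual records is the fingerprinting method [BUV14, DSSUV15], and our use of it is related to the score attack [CWZ23]. Brown et al. [BBFST21] and Feldman, Kornowski and Lyu [FKL25] proved memorization lower bounds, and hence privacy lower bounds, for improper learners on specific cluster problems. Our first example in Appendix F is a variant of the Gaussian problem of [FKL25]. We also use rotation invariance as a source of lower bounds [Ng04], the Lipschitz property of Gaussian smoothing [CRK19], and margins of Lipschitz classifiers [vLB04].

**Prior work on pure versus approximate privacy.** In general, the gap between the two is unbounded [BNS13b]. Purification by post-processing [LWMW25] requires $\delta$ to be exponentially small in the dimension of the output. Our pure DP algorithms use the exponential mechanism [MT07] with a standard PAC-Bayes analysis [LS02, Cat07]. The passage from Fisher information to mutual information by a log-Sobolev inequality is also known [ALPC19].

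## 2 Preliminaries

Throughout, $d\ge12$ and $\mathbb S$ is the unit sphere of $\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the trace norm, the sum of the singular values. The symbols $\xi,\xi_1,\xi_2,\dots$ denote independent standard Gaussian vectors in $\mathbb R^d$.

For a distribution $\mathcal D$ on $\mathbb S\times\{\pm1\}$, the $\rho$-margin loss of $h$ is $R^\rho_{\mathcal D}(h)=\mathbb P_{(x,y)\sim\mathcal D}[yh(x)\le\rho]$. Our hypothesis set is
$$
\mathcal H=\{x\mapsto g(Wx)\;:\;W\in\mathbb R^{d\times d},\ \|W\|_*\le1,\ g\colon\mathbb R^d\to\mathbb R\text{ is 1-Lipschitz}\}.
$$
It contains the linear functions of norm at most one. It also contains every network whose first layer has trace norm at most one and whose remaining layers form a 1-Lipschitz map. For $\mathcal T\subset\mathcal H$, let $\mathcal T^{\rm rot}=\{h\circ U: h\in\mathcal T,\ U\in SO(d)\}$.

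A *learner* $\mathcal A$ maps a data set $Z\in(\mathbb R^d\times\{\pm1\})^m$ to a random element $\theta$ of a standard Borel space. The output describes a predictor $h_\theta\colon\mathbb R^d\to[-1,1]$, jointly measurable in $\theta$ and the input. Its loss on $(z,y)$ is $\ell(\theta,z,y)=(1-yh_\theta(z))/2$. This is the zero-one loss for $\pm1$-valued predictors, and it also covers randomized prediction.

**Definition 2.1 (Differential privacy).** $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal A(Z)\in\mathcal E]\le e^\varepsilon\,\mathbb P[\mathcal A(Z')\in\mathcal E]+\delta$ for every event $\mathcal E$ and all $Z,Z'$ that differ in one record. It is $\varepsilon$-DP, or pure DP, if $\delta=0$.

Fix a noise level $\eta\in(0,1]$ and put $\sigma=\eta/\sqrt d$. For $O\in SO(d)$, let $\mathcal D_O$ be the law of $(O(x+\sigma\xi),y)$, where $(x,y)\sim\mathcal D$.

**Definition 2.2 (Error of a learner).** $\operatorname{err}(\mathcal A,\mathcal D)$ is the expected loss of $\mathcal A$ when $O$ is drawn from the Haar measure and $\mathcal A$ is trained and tested on independent examples from $\mathcal D_O$.

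A guarantee valid in every coordinate system bounds this error. For some algorithms the average over $O$ has no effect. An example is DP-SGD with Euclidean clipping, on a network whose first layer is dense and has an isotropic Gaussian initialization.

Both ingredients are needed for a converse. Without the rotation, a learner could hard-code the Bayes classifier. Without the noise, an approximate DP learner could release a frequent example exactly and use it to resolve an arbitrarily small margin (Appendix F).

For an $(\varepsilon,\delta)$-DP learner on $m$ examples, with $\varepsilon>0$, and for an accuracy parameter $\gamma\in(0,1)$, we write
$$
\bar\varepsilon=\sqrt{\varepsilon^2+m\delta},\qquad \Lambda=\frac{100\,\bar\varepsilon m}{\eta^2},\qquad L=3m^2\ln\frac{md}{\eta\gamma}.
$$

## 3 Margin Guarantees from Arbitrary Private Algorithms

### 3.1 A Representer Theorem for Private Learners

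Fix a sample $S=((x_i,y_i))_{i\le m}$ with $x_i\in\mathbb S$. Draw $O$ from the Haar measure, and let
$$
Z=\big((O(x_i+\sigma\xi_i),\,y_i)\big)_{i\le m},\qquad \theta\sim\mathcal A(Z). \tag{2}
$$
The *mean predictor* is $f_S(x)=\mathbb E\,h_\theta(O(x+\sigma\xi))$. It determines the error:
$$
\operatorname{err}(\mathcal A,\mathcal D)=\mathbb E_{S\sim\mathcal D^m}\,\mathbb E_{(x,y)\sim\mathcal D}\,\frac{1-yf_S(x)}2. \tag{3}
$$

**Theorem 3.1.** *Let $\mathcal A$ be $(\varepsilon,\delta)$-DP. For every sample $S$, there are a matrix $W\in\mathbb R^{d\times d}$ with $\|W\|_*\le\Lambda$ and a 1-Lipschitz function $g\colon\mathbb R^d\to[-1,1]$ such that*
$$
|f_S(x)-g(Wx)|\le m\delta\qquad\text{for all }x\in\mathbb S.
$$
*If $d\ge2m+4$, one can take $W=\sum_{i=1}^m a_ix_i^\top$ with $\|a_i\|\le6\bar\varepsilon/\eta^2$ for every $i$.*

The proof is in Appendix B. The classical representer theorem [SHS01] expands a regularized solution over the training points. Here the expansion holds for any private algorithm, and privacy bounds every coefficient, much as the box constraints do in a support vector machine. The noise alone gives $f_S$ only the dimension-dependent Lipschitz constant $\sqrt d/\eta$.

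### 3.2 Reverse Margin Bounds

A margin bound controls the error of an algorithm by a margin loss. The next theorem, also proved in Appendix B, goes in the opposite direction.

**Theorem 3.2.** *Let $\mathcal A$ be $(\varepsilon,\delta)$-DP and let $\rho>0$.*

1. *For every $\mathcal D$, some $h\in\mathcal H$ satisfies*
$$R^\rho_{\mathcal D}(h)\le\operatorname{err}(\mathcal A,\mathcal D)+\frac{\rho\Lambda+m\delta}2.$$
2. *There is a set $\mathcal T\subset\mathcal H$ with $\ln|\mathcal T|\le L$ such that, for every $\mathcal D$, some $h\in\mathcal T^{\rm rot}$ satisfies the same bound with an additional term $\gamma$.*

## 4 Pure DP Algorithm with Trace-Norm Margin Guarantees

We now show that the margin produced by Theorem 3.2 is also sufficient. As in [BMS22], the algorithm combines random linear maps with the exponential mechanism. The covariance of the random map is chosen so that both the perturbation it causes and the cost of selecting it are controlled by the trace norm.

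> **Algorithm 1: Private learner with trace-norm margin guarantees**
>
> **Require:** data set $((z_i,y_i))_{i\le m}$; finite set $\mathcal T\subset\mathcal H$; parameters $\varepsilon>0$, $\rho\in(0,1]$, $\gamma\in(0,1)$.
>
> 1. Let $k=72\ln(2/\gamma)/\rho^2$, $K=k+\ln|\mathcal T|$ and $\beta=\min\{\varepsilon/2,\sqrt{K/m}\}$.
> 2. Define a prior $\pi$ on pairs $\theta=(g,V)$: choose $(g,W)$ uniformly from $\mathcal T$ and set $V=(2k)^{-1/2}(WW^\top)^{1/4}G$, where $G$ is a standard Gaussian $d\times d$ matrix. Let $h_\theta(z)=\operatorname{sgn}g(Vz)$.
> 3. **Return** $\theta$ drawn with density proportional to $\exp(-\beta\sum_i\ell(\theta,z_i,y_i))$ with respect to $\pi$.

**Theorem 4.1.** *Algorithm 1 is $\varepsilon$-DP. If $d\ge k$, then for every $\mathcal D$ and every $O$, its expected error on $\mathcal D_O$ is at most*
$$
\inf_{h\in\mathcal T^{\rm rot}}R^\rho_{\mathcal D}(h)+\gamma+2\sqrt{\frac Km}+\frac{2K}{\varepsilon m}.
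$$

The proof is in Appendix C. The condition $d\ge k$ ensures that the noise in the data does not erase the margin. Combining the two directions gives the main result.

**Theorem 4.2 (Characterization).** *Let $\mathcal P$ be any family of distributions on $\mathbb S\times\{\pm1\}$, with target errors $\alpha\colon\mathcal P\to[0,1]$. Say that $(\mathcal T,\rho)$ certifies $\alpha$ if $\inf_{h\in\mathcal T^{\rm rot}}R^\rho_{\mathcal D}(h)\le\alpha(\mathcal D)$ for all $\mathcal D\in\mathcal P$.*

1. *Suppose an $(\varepsilon,\delta)$-DP learner on $m$ examples, with $m\delta\le\min\{\varepsilon^2,\gamma\}$, has error at most $\alpha$ throughout $\mathcal P$. Then $\alpha+2\gamma$ is certified by a pair with*
$$\frac1\rho=\frac{150\,\varepsilon m}{\gamma\eta^2},\qquad \ln|\mathcal T|\le\min\{\ln|\mathcal P|,\,L\}.$$
2. *Suppose $(\mathcal T,\rho)$ certifies $\alpha$, with $\rho\le1$ and $d\ge k$. Then an $\varepsilon$-DP learner has error at most $\alpha+3\gamma$ throughout $\mathcal P$ from $\lceil 4K/\gamma^2+2K/(\varepsilon\gamma)\rceil$ examples, where $k$ and $K$ are as in Algorithm 1.*

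*Proof.* In part 1, $\bar\varepsilon\le\sqrt2\,\varepsilon$, so $\rho\Lambda\le\gamma$. Apply either part 1 of Theorem 3.2 to each member of $\mathcal P$, or part 2 to all of them at once. Part 2 follows from Theorem 4.1. ∎

For a single distribution, this is (1). For a general family and constant $\varepsilon,\gamma,\eta$, the quantity $\rho^{-2}+\ln|\mathcal T|$ determines the private sample complexity up to a square and logarithmic factors. The next result, proved in Appendix F, shows that neither exponent in (1) can be improved.

**Proposition 4.3.** *For every $\rho\in(0,1/2]$, there are distributions $\mathcal D^1$ and $\mathcal D^2$ with the following properties. On both, a unit-norm linear function has zero margin loss at every margin below $\rho$, and every $h\in\mathcal H$ has $\rho$-margin loss at least $1/4$. For fixed $m$ and $\varepsilon,\delta\in(0,1)$, and all sufficiently large $d$:*

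1. *A non-private learner has error at most $\rho^2$ on $\mathcal D^1$ from one example.*
2. *Every $(\varepsilon,\delta)$-DP learner has error at least $\frac12-3\bar\varepsilon m\rho^2/\eta^2-m\delta/2$ on $\mathcal D^1$.*
3. *Some $(\varepsilon,\delta)$-DP learner has error at most $9/m+256\ln(1.25/\delta)/(\varepsilon m\rho)^2$ on $\mathcal D^2$.*
4. *Every $\varepsilon$-DP learner has error at least $\frac14-\rho\sqrt{\varepsilon m}/\eta$ on $\mathcal D^2$.*

## 5 Pure DP Algorithms from Approximate DP Algorithms

By (1), approximate DP saves at most a square root in the sample size for high-dimensional classification. The same is true for other tasks and in every dimension. In this section, $\ell(\theta,z,y)\in[0,1]$ is an arbitrary measurable loss, and $\operatorname{err}$ is defined with that loss.

**Theorem 5.1.** *Let $\mathcal A$ be $(\varepsilon,\delta)$-DP on $m$ examples. Let $n\ge1$, $\varepsilon'>0$ and $K=20\bar\varepsilon^2m^2/\eta^2$.*

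1. *For every $\mathcal D$, there is an $\varepsilon'$-DP algorithm $\mathcal A'$ on $n$ examples, with the same output space as $\mathcal A$, such that*
$$\operatorname{err}(\mathcal A',\mathcal D)\le\operatorname{err}(\mathcal A,\mathcal D)+m\delta+2\sqrt{\frac Kn}+\frac{2K}{\varepsilon'n}.$$
2. *A single such $\mathcal A'$ works for all $\mathcal D$ simultaneously, if $K$ is replaced by $K+L$ and $\gamma$ is added to the bound.*

The proof is in Appendix D. Since the output space is unchanged, a proper learner stays proper and norm constraints are preserved. Parts 3 and 4 of Proposition 4.3 show that the square is necessary. The theorem also turns pure DP lower bounds in this model into approximate DP lower bounds, without a problem-specific fingerprinting argument.

## 6 Universality of Private Kernel-Based Classification

The algorithms above are inefficient, and they depend on the learner being imitated. One fixed polynomial-time algorithm competes with all private learners. Let $\mathcal A_{\rm Ker}$ rescale its inputs to unit length and then run Algorithm 3 of [BMS22] with the kernel $e^{-\|z-z'\|^2/2}$, margin parameter $1$ and norm bound $B$.

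**Theorem 6.1.** *For all $\Lambda_0\ge1$, $\gamma\in(0,1)$ and $\eta,\varepsilon'\in(0,1]$, there are $n$, $B$ and $d_0$ with the following property. For every $d\ge d_0$, every $(\varepsilon,\delta)$-DP learner $\mathcal A$ with $\Lambda\le\Lambda_0$, and every $\mathcal D$, the $(\varepsilon',n^{-2})$-DP algorithm $\mathcal A_{\rm Ker}$ on $n$ examples has classification error*
$$\operatorname{err}(\mathcal A_{\rm Ker},\mathcal D)\le2\operatorname{err}(\mathcal A,\mathcal D)+m\delta+5\gamma.$$

The proof is in Appendix E. Thus, whatever can be learned privately to arbitrarily small error at a dimension-independent cost can be so learned by $\mathcal A_{\rm Ker}$. The theorem is qualitative: it gives no polynomial bound on $n$ in terms of $\Lambda_0$.

## 7 Conclusion

For guarantees that tolerate rotations and isotropic noise, a trace-norm margin is necessary for dimension-independent private learning. Together with the number of candidate hypotheses up to rotation, it determines the sample complexity up to a square and logarithmic factors, under both pure and approximate privacy. Two questions remain open. Does a finer geometric quantity determine the sample complexity of each distribution up to logarithmic factors? When can the conversion of Theorem 5.1 be made computationally efficient?

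## A Useful Lemmas

The three lemmas in this appendix are standard.

**Lemma A.1 (Exponential mechanism with a prior [MT07, Cat07]).** *Consider a loss in $[0,1]$, with population risk $R$ and empirical risk $\widehat R$ on $n$ i.i.d. examples. Let $K>0$ and $\beta=\min\{\varepsilon/2,\sqrt{K/n}\}$. Sampling $\theta$ from $\widehat Q\propto e^{-\beta n\widehat R}\pi$ is $\varepsilon$-DP. For every distribution $Q$ that does not depend on the sample,*
$$\mathbb E R(\theta)\le\mathbb E_QR+\frac\beta8+\frac{\mathrm{KL}(Q\|\pi)}{\beta n}.$$
*Moreover, $\beta/8+K/(\beta n)\le2\sqrt{K/n}+2K/(\varepsilon n)$.*

*Proof.* The function $n\widehat R$ has sensitivity one, so the mechanism is $2\beta$-DP. The Donsker–Varadhan inequality gives
$$\beta n\,\mathbb E_{\widehat Q}R\le\beta n\,\mathbb E_{\widehat Q}\widehat R+\mathrm{KL}(\widehat Q\|\pi)+\ln\mathbb E_\pi e^{\beta n(R-\widehat R)}.$$
The measure $\widehat Q$ minimizes the sum of the first two terms on the right, so we may replace it there by $Q$. By Jensen's inequality and Hoeffding's lemma, the last term has expectation at most $\beta^2n/8$. The final claim follows from the choice of $\beta$. ∎

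**Lemma A.2 (Log-Sobolev inequality on $SO(d)$ [Mec19, Chapter 5]).** *Equip $SO(d)$ with the Haar measure and the metric induced by $\|\cdot\|_F$. Every smooth $q>0$ satisfies*
$$\mathbb E\Big[q\ln\frac q{\mathbb Eq}\Big]\le\frac2{d-2}\,\mathbb E\big[q\,\|\nabla\ln q\|^2\big].$$
*Every $c$-Lipschitz $\Phi$ with mean zero satisfies $\mathbb Ee^{\lambda\Phi}\le e^{2\lambda^2c^2/(d-2)}$ for all $\lambda>0$.*

**Lemma A.3.** *If $Y$ is a centered Gaussian vector with $\mathbb E\|Y\|^2\le v$, then $\mathbb P[\|Y\|\ge t]\le\sqrt2\,e^{-t^2/(4v)}$.*

*Proof.* The variable $\|Y\|^2/v$ is at most a convex combination of squared standard normal variables. By convexity, $\mathbb Ee^{\|Y\|^2/(4v)}\le\sqrt2$. Apply Markov's inequality. ∎

## B Margin Guarantees from Arbitrary Private Algorithms

### B.1 What the Output Reveals about the Noise

Assume $m\delta<1$; otherwise Theorem 3.1 holds with $g=0$ and $W=0$. Let $p_Z$ be the law of $\mathcal A(Z)$, and let $Z^{(i)}$ be $Z$ with record $i$ replaced by $(0,+1)$.

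With probability of order $\delta$, the learner may disclose a record in full. Keeping these events would introduce terms that grow with $d$, so we remove them. Define
$$
\widetilde p_Z=\min\{p_Z,\ e^\varepsilon p_{Z^{(1)}},\dots,e^\varepsilon p_{Z^{(m)}}\},
$$
where the minimum is taken pointwise on densities with respect to a common dominating measure. Since the output space is standard Borel, all densities can be chosen jointly measurable in $(Z,\theta)$. Let $\varphi(r)=r\ln r-r+1$.

**Lemma B.1.** *The measure $\widetilde p_Z\le p_Z$ has mass at least $1-m\delta$. For each $i$, the density $r=d\widetilde p_Z/dp_{Z^{(i)}}$ satisfies $\int\varphi(r)\,dp_{Z^{(i)}}\le4\bar\varepsilon^2$.*

*Proof.* By privacy, each measure $(p_Z-e^\varepsilon p_{Z^{(j)}})_+$ has mass at most $\delta$. This proves the first claim. Note also that $0\le r\le e^\varepsilon$.

If $\varepsilon>1$, use $r\ln r\le\varepsilon r$. The integral is then at most $\varepsilon+m\delta\le\bar\varepsilon^2$.

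If $\varepsilon\le1$, use
$$\varphi(r)\le(r-1)^2\le(e^\varepsilon-1)^2+2(e^{-\varepsilon}-r)_+.$$
With $\mathcal E=\{r<e^{-\varepsilon}\}$, privacy gives
$$\int(e^{-\varepsilon}-r)_+\,dp_{Z^{(i)}}=e^{-\varepsilon}p_{Z^{(i)}}(\mathcal E)-\widetilde p_Z(\mathcal E)\le\delta+p_Z(\mathcal E)-\widetilde p_Z(\mathcal E)\le(m+1)\delta.$$
The integral of $\varphi(r)$ is therefore at most $3\varepsilon^2+4m\delta$. ∎

Fix $S$. Let $\widetilde P$ be the sub-probability measure on $(O,\xi_1,\dots,\xi_m,\theta)$ obtained from (2) by using $\widetilde p_Z$ in place of $p_Z$. Write $\widetilde{\mathbb E}$ for integration against $\widetilde P$. Let $\mu_i=\mu_i(O,\theta)\in\mathbb R^d$ be the conditional mean of $\xi_i$ given $(O,\theta)$ under the normalization of $\widetilde P$. It is square integrable because $\xi_i$ is.

**Lemma B.2.** $\widetilde{\mathbb E}\|\mu_i\|^2\le8\bar\varepsilon^2$.

*Proof.* Let $P_i$ be the probability measure obtained from (2) by drawing $\theta$ from $p_{Z^{(i)}}$. Then $d\widetilde P/dP_i=r$. Put $t=\langle\mu_i,\xi_i\rangle-\|\mu_i\|^2/2$. Under $P_i$, the vector $\xi_i$ is independent of $(O,\theta)$, so $\mathbb E_{P_i}e^t=1$. Young's inequality $rt\le r\ln r-r+e^t$ and Lemma B.1 give
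$$\tfrac12\widetilde{\mathbb E}\|\mu_i\|^2=\widetilde{\mathbb E}\,t=\mathbb E_{P_i}[rt]\le\mathbb E_{P_i}\varphi(r)\le4\bar\varepsilon^2.\qquad∎$$

### B.2 Proof of Theorem 3.1

Let $\widetilde f(x)=\widetilde{\mathbb E}\,\mathbb E_\xi h_\theta(O(x+\sigma\xi))$. By Lemma B.1, $|f_S-\widetilde f|\le m\delta$. The function $\widetilde f$ is smooth, takes values in $[-1,1]$, and satisfies
$$
\sigma\nabla\widetilde f(x)=\widetilde{\mathbb E}\,b,\qquad\text{where}\quad b=b(O,\theta)=\mathbb E_\xi\big[\xi\,h_\theta(O(x+\sigma\xi))\big].
$$
We have $\|b\|\le1$, because $|\langle b,u\rangle|\le\mathbb E|\langle\xi,u\rangle|\le1$ for every unit vector $u$.

**Lemma B.3 (Gradient formula).** *Let $x\in\mathbb S$ and $v\perp x$. Let $E$ be a subspace orthogonal to both $x$ and $v$, with orthogonal projection $\Pi$. Then*
$$
\sigma^2\dim(E)\,\langle\nabla\widetilde f(x),v\rangle=\widetilde{\mathbb E}\Big\langle\Pi b,\sum_i\langle x_i,v\rangle\mu_i\Big\rangle-\sum_i\widetilde{\mathbb E}\big[\langle\Pi b,x_i\rangle\langle\mu_i,v\rangle\big]. \tag{4}
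$$

*Proof.* For $U\in SO(d)$ and bounded measurable $\Psi$, we claim that
$$
\widetilde{\mathbb E}\,\Psi(OU^{-1},\theta)=\widetilde{\mathbb E}\Big[\Psi(O,\theta)\prod_i\exp\Big(\frac{\langle(U-I)x_i,\xi_i\rangle}{\sigma}-\frac{\|(U-I)x_i\|^2}{2\sigma^2}\Big)\Big]. \tag{5}
$$
The product on the right shifts the mean of $\xi_i$ by $(U-I)x_i/\sigma$. The right side is therefore the integral of $\Psi(O,\theta)$ when the inputs to the learner are $O(Ux_i+\sigma\xi_i)=OU(x_i+\sigma U^{-1}\xi_i)$. The substitution $O'=OU$, $\xi_i'=U^{-1}\xi_i$ preserves the Haar and Gaussian measures, and it turns this integral into the left side.

If $Ux=x$, substituting $\xi=U\xi'$ in the definition of $b$ gives $b(OU^{-1},\theta)=U\,b(O,\theta)$.

By homogeneity, assume $\|v\|=1$. For a unit vector $u\in E$, let $A=uv^\top-vu^\top$ and $U=e^{tA}$. Then $Ux=x$. Apply (5) to $\Psi=\langle u,b\rangle$ and differentiate at $t=0$. This is justified because $\Psi$ is bounded and the law of $(\xi_i)_i$ under $\widetilde P$ is dominated by the Gaussian measure. Since $\langle u,Ab\rangle=\langle v,b\rangle$, we obtain
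$$
\widetilde{\mathbb E}\langle v,b\rangle=\frac1\sigma\sum_i\widetilde{\mathbb E}\Big[\langle u,b\rangle\big(\langle x_i,v\rangle\langle u,\xi_i\rangle-\langle u,x_i\rangle\langle v,\xi_i\rangle\big)\Big].
$$
The left side equals $\sigma\langle\nabla\widetilde f(x),v\rangle$. As $b$ depends only on $(O,\theta)$, we may replace $\xi_i$ by $\mu_i$ on the right. Summing over an orthonormal basis of $E$ gives (4). ∎

Let $\kappa=3\bar\varepsilon$. Regard each $\mu_i$ as an element of the Hilbert space $L^2(\widetilde P;\mathbb R^d)$, where it has norm at most $\kappa$ by Lemma B.2. Define the operators
$$
W_1v=\sum_i\langle x_i,v\rangle\mu_i\in L^2(\widetilde P;\mathbb R^d),\qquad W_2=\Big(\frac{2m}d\sum_i\widetilde{\mathbb E}\,\mu_i\mu_i^\top\Big)^{1/2}\in\mathbb R^{d\times d}.
$$
The first is a sum of $m$ operators of rank at most one, so $\|W_1\|_*\le m\kappa$. The second satisfies $\|W_2\|_*\le\sqrt d\,\|W_2\|_F\le\sqrt2\,m\kappa$.

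**Step 1: tangential derivatives.** The matrix $\sum_ix_ix_i^\top$ has trace $m$. Its eigenvectors with eigenvalue at most $2m/d$ therefore span a subspace $E_0$ of dimension at least $d/2$. Apply (4) with $E=E_0\cap\{x,v\}^\perp$, whose dimension is at least $d/2-2\ge d/3$.

By Cauchy–Schwarz, the first term on the right of (4) has absolute value at most $\|W_1v\|$. Since $\Pi b\in E_0$, we have $\sum_i\langle\Pi b,x_i\rangle^2\le2m/d$. By Cauchy–Schwarz again, the second term has absolute value at most $\|W_2v\|$. Hence, for $v\perp x$,
$$
|\langle\nabla\widetilde f(x),v\rangle|\le\frac3{\eta^2}\big(\|W_1v\|+\|W_2v\|\big)\le\|W_0v\|,\qquad W_0=\frac{3\sqrt2}{\eta^2}\begin{pmatrix}W_1\\W_2\end{pmatrix}.
$$
The operator $W_0$ does not depend on $x$ or $v$, and $\|W_0\|_*\le(6+3\sqrt2)\,m\kappa/\eta^2$.

**Step 2: integration.** Given $x,x'\in\mathbb S$, put $w=(x-x')/2$, and let $e$ be a unit vector orthogonal to $x$ and $x'$. The semicircle
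$$t\mapsto\frac{x+x'}2+w\cos t+\|w\|\,e\sin t,\qquad t\in[0,\pi],$$
lies in $\mathbb S$ and joins $x$ to $x'$. Integrating the bound of Step 1 along it gives
$$
|\widetilde f(x)-\widetilde f(x')|\le\|W_0(x-x')\|+\|x-x'\|\,\|W_0e\|. \tag{6}
$$
The restriction of $W_0$ to $\{x,x'\}^\perp$ has trace norm at most $\|W_0\|_*$. We can therefore choose $e$ with $\|W_0e\|\le\tau:=\|W_0\|_*/(d-2)$. The right side of (6) is then at most $\|W(x-x')\|$, where $W=(2W_0^*W_0+2\tau^2I)^{1/2}$.

The matrix $W$ has the same singular values as $\sqrt2$ times the operator obtained by stacking $W_0$ and $\tau I$. Hence
$$
\|W\|_*\le\sqrt2\Big(1+\frac d{d-2}\Big)\|W_0\|_*\le\frac{32\,m\kappa}{\eta^2}\le\Lambda.
$$
The rule $g(Wx)=\widetilde f(x)$ now defines a 1-Lipschitz function on $W\mathbb S$. Extend it to $\mathbb R^d$ by McShane's theorem and clip it to $[-1,1]$. This proves the first assertion.

**Step 3: the case $d\ge2m+4$.** Take instead $E=\{x,v,x_1,\dots,x_m\}^\perp$, which has dimension at least $d/2$. The second term of (4) vanishes, so the conclusion of Step 1 holds with $W_0=2W_1/\eta^2$. In (6), choose $e$ orthogonal to all the $x_i$ as well, so that $W_0e=0$. Finally, embed the span of $\mu_1,\dots,\mu_m$ isometrically in $\mathbb R^d$, and let $a_i$ be the image of $2\mu_i/\eta^2$. Define $g$ as before, with $W=\sum_ia_ix_i^\top$. ∎

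### B.3 Proof of Theorem 3.2

For a sample $S$ and $U\in SO(d)$, let $US$ be the sample with inputs $Ux_i$ and the same labels.

**Lemma B.4.** *There is a set $\mathcal N$ of samples, with $\ln(\lceil2/\gamma\rceil\,|\mathcal N|)\le L$, that has the following property. For every $S$ there are $S_0\in\mathcal N$ and $U\in SO(d)$ such that, for each fixed $O$, the data sets (2) generated from $S$ and from $US_0$ are within total variation distance $\gamma/2$.*

*Proof.* The inputs of $S$ can be rotated into the span of the first $\min\{m,d\}$ coordinate vectors. Take an $s$-net of the unit sphere of that span, with $s=\gamma\sigma/\sqrt m$ and at most $(3/s)^m$ points. Let $\mathcal N$ consist of all labeled samples from this net. Then $|\mathcal N|\le2^m\big(3\sqrt{md}/(\eta\gamma)\big)^{m^2}$, which gives the size bound. The inputs of the two data sets are Gaussian with covariance $\sigma^2I$, and their means are at distance at most $\sqrt m\,s$. By Pinsker's inequality, the total variation distance is at most $\sqrt m\,s/(2\sigma)=\gamma/2$. ∎

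*Part 1.* By (3), some sample $S$ satisfies $\mathbb E_{\mathcal D}(1-yf_S(x))/2\le\operatorname{err}(\mathcal A,\mathcal D)$. Take $g$ and $W$ from Theorem 3.1. For $t\in[-1,1]$, let
$$h_{S,t}(x)=\frac{g(Wx)-t}{\Lambda}.$$
This function is in $\mathcal H$, with matrix $W/\Lambda$ and outer function $u\mapsto(g(\Lambda u)-t)/\Lambda$. If $t$ is uniform on $[-1,1]$, then for every $(x,y)$,
$$
\mathbb P_t\big[yh_{S,t}(x)\le\rho\big]\le\frac{1-yg(Wx)+\rho\Lambda}2\le\frac{1-yf_S(x)}2+\frac{\rho\Lambda+m\delta}2. \tag{7}
$$
Average over $\mathcal D$ and choose a value of $t$ that does no worse than the average.

*Part 2.* Divide $[-1,1]$ into $\lceil2/\gamma\rceil$ equal intervals. Let $\mathcal T$ consist of the functions $h_{S_0,t}$, where $S_0\in\mathcal N$ and $t$ is the midpoint of an interval. Given $\mathcal D$, choose $S$ as in part 1, and then $S_0$ and $U$ by Lemma B.4.

By rotation invariance, $f_{US_0}(x)=f_{S_0}(U^{-1}x)$. This function differs from $f_S$ by at most $\gamma$, which costs $\gamma/2$ in (7). Drawing $t$ uniformly from the midpoints costs at most another $\gamma/2$. Hence some $h_{S_0,t}\circ U^{-1}$ satisfies the claim. ∎

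## C Pure DP Algorithm with Trace-Norm Margin Guarantees

*Proof of Theorem 4.1.* Privacy follows from Lemma A.1. Fix $O$ and a comparator $h(x)=g(WUx)$, with $(g,W)\in\mathcal T$ and $U\in SO(d)$. Put $T=(WW^\top)^{1/4}$ and $V_0=WUO^{-1}$. Let $Q$ be the law of $(g,V)$, where $V=V_0+(2k)^{-1/2}TG$.

The columns of $V_0$ lie in the range of $T$. With $T^+$ denoting the pseudoinverse, we have $\|T\|_F^2=\|T^+V_0\|_F^2=\|W\|_*\le1$. Consequently,
$$\mathrm{KL}(Q\|\pi)\le\ln|\mathcal T|+k\|T^+V_0\|_F^2\le K.$$

For a test input $z=O(x+\sigma\xi)$,
$$Vz-WUx=\sigma WU\xi+(2k)^{-1/2}TGz.$$
If $yh(x)>\rho$ and both terms on the right have norm less than $\rho/2$, then $yg(Vz)>0$.

The first term is Gaussian with second moment at most $\sigma^2\le1/d$. Except with probability $e^{-d/2}$, we have $\|\xi\|\le2\sqrt d$ and hence $\|z\|\le3$. Given such a $z$, the second term is Gaussian with second moment at most $9/(2k)$. By Lemma A.3, the total failure probability is at most
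$$\sqrt2\,e^{-\rho^2d/16}+e^{-d/2}+\sqrt2\,e^{-\rho^2k/72}\le(1+\sqrt2)(\gamma/2)^{9/2}+\gamma/\sqrt2\le\gamma,$$
where we used $d\ge k$ and $\rho\le1$. The risk of $Q$ on $\mathcal D_O$ is thus at most $R^\rho_{\mathcal D}(h)+\gamma$. Lemma A.1 completes the proof. ∎

## D Pure DP Algorithms from Approximate DP Algorithms

We may assume $m\delta<1$, since otherwise Theorem 5.1 is trivial. The main step shows that, apart from the removed events, the output carries little information about $O$.

**Lemma D.1.** *For every sample $S$, there are distributions $\pi_S$ and $(Q_O)_{O\in SO(d)}$ on the output space such that:*

- *each $Q_O$ is within total variation distance $m\delta$ of the law of $\theta$ given $O$ in (2);*
- $\mathbb E_O\,\mathrm{KL}(Q_O\|\pi_S)\le20\bar\varepsilon^2m^2/\eta^2$;
- $\pi_{US}=\pi_S$ *for every $U\in SO(d)$.*

*Proof.* Keep the labels fixed, and write $z=(z_1,\dots,z_m)$ for the inputs. Let $\Gamma$ be the centered Gaussian measure on $z$ with covariance $\sigma^2I$. Disintegrate $\Gamma(dz)\,\widetilde p_z(d\theta)$ as $\nu(d\theta)\,\lambda_\theta(dz)$. Under $\widetilde P$, the pair $(O,\theta)$ has density
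$$
q(O,\theta)=\int\prod_i\exp\Big(\frac{\langle z_i,Ox_i\rangle-1/2}{\sigma^2}\Big)\lambda_\theta(dz)
$$
with respect to $\text{Haar}\otimes\nu$. For $\nu$-almost every $\theta$, the measure $\lambda_\theta$ has all exponential moments. So $q(\cdot,\theta)$ is smooth and positive.

For antisymmetric $A$, we have $\langle z_i,OAx_i\rangle=\sigma\langle\xi_i,Ax_i\rangle$. Therefore
$$\frac{d}{dt}\Big|_{t=0}\ln q(Oe^{tA},\theta)=\frac1\sigma\sum_i\langle\mu_i,Ax_i\rangle,\qquad\text{and so}\qquad\|\nabla_O\ln q\|\le\frac1\sigma\sum_i\|\mu_i\|.$$
Let $\bar q(\theta)=\mathbb E_Oq(O,\theta)$. Apply Lemma A.2 for each $\theta$, integrate against $\nu$, and use Lemma B.2:
$$
\widetilde{\mathbb E}\ln\frac q{\bar q}\le\frac2{(d-2)\sigma^2}\cdot8\bar\varepsilon^2m^2\le\frac{20\bar\varepsilon^2m^2}{\eta^2}. \tag{8}
$$

Let $c(O)=\int q(O,\theta)\,\nu(d\theta)\in[1-m\delta,1]$ and $c=\mathbb E_Oc(O)$. Define
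$$\pi_S=\frac{\bar q\,\nu}c,\qquad Q_O=q(O,\cdot)\,\nu+(1-c(O))\,\pi_S.$$
Both $Q_O$ and the true conditional law of $\theta$ dominate $q(O,\cdot)\nu$, which gives the first property. By convexity of KL,
$$
\mathbb E_O\,\mathrm{KL}(Q_O\|\pi_S)\le\mathbb E_O\Big[c(O)\,\mathrm{KL}\Big(\frac{q(O,\cdot)\nu}{c(O)}\Big\|\pi_S\Big)\Big]=\widetilde{\mathbb E}\ln\frac q{\bar q}-\mathbb E_O\Big[c(O)\ln\frac{c(O)}c\Big].
$$
The subtracted term is nonnegative by Jensen's inequality, so (8) gives the second property. Finally, $\pi_S$ is the normalized $\theta$-marginal of $\widetilde P$. The law of $Z$ in (2) is the same for $S$ and $US$, which gives the third property. ∎

*Proof of Theorem 5.1.* Given $\mathcal D$, choose $S$ such that the expected loss on $\mathcal D_O$ of the output in (2) is at most $\operatorname{err}(\mathcal A,\mathcal D)$. For part 1, run the mechanism of Lemma A.1 with prior $\pi_S$ and privacy parameter $\varepsilon'$. Apply that lemma to each $\mathcal D_O$ with $Q=Q_O$, and average over $O$.

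For part 2, use the uniform mixture $\pi$ of the priors $\pi_{S_0}$, $S_0\in\mathcal N$. This prior does not depend on $\mathcal D$. In the analysis, replace $S$ by the sample $US_0$ from Lemma B.4, which increases the expected loss by at most $\gamma/2$. Since $\pi\ge\pi_{US_0}/|\mathcal N|$, each KL term increases by at most $\ln|\mathcal N|\le L$. ∎

## E Universality of Private Kernel-Based Classification

We use the following case of [BMS22, Theorem 4.2]. For the Gaussian kernel on $\mathbb S$ and $B\ge1$, their Algorithm 3 is $(\varepsilon',\delta')$-DP. With probability at least $1-\gamma$ on $n$ examples, its error is at most the least empirical hinge loss over functions of reproducing kernel Hilbert space (RKHS) norm at most $B$, plus
$$
O\Bigg(\sqrt{\frac{\log(1/\gamma)}n}+\frac B{\sqrt n}+\frac{B\sqrt{\log(n/\gamma)\log(1/\gamma)}\,\log^{3/4}(1/\delta')}{\sqrt{\varepsilon'n}}\Bigg). \tag{9}
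$$

*Proof of Theorem 6.1.* By (3) and Theorem 3.1, there are $W$ and $g$, with $\|W\|_*\le\Lambda_0$, such that
$$\mathbb E_{\mathcal D}[1-yg(Wx)]\le2\operatorname{err}(\mathcal A,\mathcal D)+m\delta.$$
The left side is the hinge loss of $g(Wx)$, since $|g|\le1$.

Let $j=\lceil\Lambda_0/\gamma\rceil$ and $d_0=16j\Lambda_0^2/\gamma^2$. Let the columns of $V\in\mathbb R^{d\times j}$ be the top $j$ right singular vectors of $W$, and put $\phi(u)=g(WVu)$. The remaining singular values are at most $\gamma$, so $|g(Wx)-\phi(V^\top x)|\le\gamma$.

The function $\phi$ is $\Lambda_0$-Lipschitz and bounded by one. By the Arzelà–Ascoli and Weierstrass theorems, one finite set of polynomials approximates every such function within $\gamma$ on the ball of radius 2 in $\mathbb R^j$. This set depends only on $\Lambda_0$ and $\gamma$. Let $p$ be a member that approximates $\phi$.

For a test input $z=O(x+\sigma\xi)$, put $u=\sqrt{1+\eta^2}\,(OV)^\top z/\|z\|$. Then $\|u\|\le2$. The variable $\|z\|^2$ has mean $1+\eta^2$ and variance $4\sigma^2+2d\sigma^4\le6/d$. Hence
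$$\mathbb E\|u-V^\top x\|\le\mathbb E\Big|\sqrt{1+\eta^2}-\|z\|\Big|+\sigma\,\mathbb E\|V^\top\xi\|\le\sqrt{6/d}+\sqrt{j/d}\le\gamma/\Lambda_0.$$
It follows that $\mathbb E|p(u)-g(Wx)|\le3\gamma$. So $p(u)$ has hinge loss at most $2\operatorname{err}(\mathcal A,\mathcal D)+m\delta+3\gamma$ on $\mathcal D_O$.

On $\mathbb S$, in any orthonormal basis, the kernel equals $e^{-1}\sum_a z^a(z')^a/a!$, where $a$ ranges over multi-indices. A polynomial $\sum_ac_az^a$ thus has squared RKHS norm at most $e\sum_aa!\,c_a^2$. Take a basis that extends the columns of $OV$. Then $p(u)$, as a function of $z/\|z\|$, has norm at most some $B=B(\Lambda_0,\gamma,\eta)\ge1$.

Finally, choose $n$ so large that (9), with $\delta'=n^{-2}$, is at most $\gamma$. The failure event adds at most $\gamma$ to the expected error. ∎

## F Examples Attaining the Bounds

*Proof of Proposition 4.3.* Let $N=\lceil\rho^{-2}\rceil$, and let $e_0,\dots,e_N$ be orthonormal. Under $\mathcal D^1$, the label $y$ is uniform and
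$$x=y\rho e_0+v,$$
where $v$ is independent of $y$ and uniform on $\{\pm\sqrt{1-\rho^2}\,e_j:1\le j\le N\}$. Let $\mathcal D^2$ be the equal mixture of $\mathcal D^1$ and the law of $(ye_0,y)$.

On both distributions, $y\langle e_0,x\rangle\ge\rho$. Every $h\in\mathcal H$ is 1-Lipschitz. So for each $v$, at least one of $(\rho e_0+v,+1)$ and $(-\rho e_0+v,-1)$ has $yh(x)\le\rho$. This proves the claims about margins.

As $d\to\infty$, the inner products between distinct noisy examples converge in probability to their noise-free values. The norms of the noisy examples converge to $\sqrt{1+\eta^2}<2$.

*Part 1.* Predict $\operatorname{sgn}(y_1\langle z_1,z\rangle)$. The quantity $yy_1\langle x_1,x\rangle$ is never zero, and it is negative with probability $1/(2N)\le\rho^2/2$.

*Part 2.* Let $d\ge2m+4$. For a sample from $\mathcal D^1$, Theorem 3.1 gives $\|We_0\|\le6\bar\varepsilon m\rho/\eta^2$. Therefore
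$$\mathbb E[yf_S(x)]=\tfrac12\,\mathbb E\big[f_S(\rho e_0+v)-f_S(-\rho e_0+v)\big]\le6\bar\varepsilon m\rho^2/\eta^2+m\delta.$$
Now apply (3).

*Part 3.* Clip the inputs to norm 2. Release $w=\frac1m\sum_iy_iz_i+s\xi'$, where $\xi'$ is a fresh standard Gaussian vector and $s^2=32\ln(1.25/\delta)/(\varepsilon m)^2$. This is the Gaussian mechanism with sensitivity $4/m$, so it is $(\varepsilon,\delta)$-DP [DR14, Theorem A.1]. Predict $\operatorname{sgn}\langle w,z\rangle$.

As $d\to\infty$, the variable $y\langle w,z\rangle$ converges in law to $M+\zeta$. Here $M=\frac1m\sum_i\langle y_ix_i,yx\rangle$, and $\zeta$ is an independent centered Gaussian of variance $(1+\eta^2)s^2\le2s^2$. Condition on the test example. If it comes from $\mathcal D^1$, then $M$ has mean at least $\rho/2$ and variance at most $2\rho^2/m$. Otherwise, $M$ has mean at least $1/2$ and variance at most $1/m$. By Chebyshev's inequality, the limiting error is at most $8/m+8s^2/\rho^2$.

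*Part 4.* For fixed $\theta$, let
$$\Phi_\theta(O)=\mathbb E_{(x,y)\sim\mathcal D^1}\,\mathbb E_\xi\big[y\,h_\theta(Ox+\sigma\xi)\big].$$
Its Haar mean is zero, because $Ox$ is uniform on $\mathbb S$ and $\mathbb Ey=0$. It is $(\rho/\sigma)$-Lipschitz, because the smoothed predictor is $(1/\sigma)$-Lipschitz and $\mathbb E_{\mathcal D^1}xx^\top\preceq\rho^2I$.

Now train an $\varepsilon$-DP learner on $\mathcal D^2_O$. By group privacy, the law of $(O,\theta)$ has density at most $e^{\varepsilon m}$ with respect to $\text{Haar}\otimes p_{Z_0}$, for any fixed data set $Z_0$. Jensen's inequality and Lemma A.2 give, for all $\lambda>0$,
$$\lambda\,\mathbb E\,\Phi_\theta(O)\le\varepsilon m+\frac{2\lambda^2\rho^2}{(d-2)\sigma^2}.$$
Optimizing over $\lambda$ yields $\mathbb E\,\Phi_\theta(O)\le4\rho\sqrt{\varepsilon m}/\eta$. The error on $\mathcal D^2$ is at least $(1-\mathbb E\,\Phi_\theta(O))/4$. ∎

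The distribution $\mathcal D^2$ also shows why the noise cannot be omitted. If $\eta=0$, then $y_iz_i$ equals $Oe_0$ with probability $1/2$, and every other value has probability at most $1/16$. A stability-based histogram [BNS16] then releases $Oe_0$ exactly, with probability $0.99$, from $O(\log(2/\delta)/\varepsilon)$ examples. The resulting classifier makes no errors, however small $\rho$ is.
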